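# The Label Complexity of Certifying a Linear Separator under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many labels are needed to confirm that a given classifier is $\epsilon$-optimal, for homogeneous linear separators under the uniform distribution on the unit sphere in $\mathbb R^d$. The label noise is arbitrary, and unlabeled data and computation are free. Let $\eta$ be the error of the best separator and let $\kappa=2+\eta/\epsilon$. The worst-case answer is
$$\min\{d\kappa^2,\ \kappa^4\},$$
up to a factor $\kappa^{o(1)}$ and an additive term $\tilde O(\ln\frac1\epsilon)$. Likewise, estimating $\eta$ to within $\epsilon$ takes $\min\{d/\epsilon^2,1/\epsilon^4\}$ labels in the worst case, up to a factor $\epsilon^{-o(1)}$. The upper bounds rest on a restriction theorem: passing to a random, slightly blurred, $k$-dimensional subspace changes the noise rate by $\tilde O(1/\sqrt k)$, in every dimension. The lower bounds are unconditional and hold for fully adaptive algorithms with membership queries.

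*Key words:* Active Learning, Agnostic Setting, Certification, Tolerant Testing, Linear Separators.

## 1 Introduction

An active learner has two jobs. It must find a good classifier, and it must gather enough evidence to stop. The algorithm $A^2$ of Balcan, Beygelzimer and Langford [3] does both under arbitrary noise. It halts once its confidence bounds locate the best achievable error on the remaining region of uncertainty. Its authors point out that their model counts labels until the learner can prove success. They also observe that $A^2$ can use fewer labels than it would take to estimate the error of its output from random examples.

We ask what the second job costs by itself. Suppose that a classifier is handed to us and errs on a tenth of the data. Is the classifier at fault, or is every hypothesis in the class about as bad? One can answer by learning from scratch and comparing. It is not clear whether anything cheaper is possible, since a positive verdict rules out every competitor at once.

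We settle this question for the main example of [3], homogeneous linear separators on the sphere. Up to dimension about $\kappa^2$, checking a solution is essentially as expensive as finding one. Beyond that dimension the cost of checking stops growing.

**Previous Work on Learning and Testing** An $\epsilon$-optimal separator can be found with $\tilde O(d\kappa^2\ln\frac1\epsilon)$ labels [25], and Hanneke [13] obtained the leading term $d\eta^2/\epsilon^2$ for every class of VC dimension $d$. With unrestricted noise, learning on the sphere needs $\Omega(d/\epsilon^2)$ labels [24]. The distinction between finding and verifying was studied asymptotically in [5], and verification with the help of a prover in [12]. There is no prover here.

Estimating $\eta$ is known in property testing as tolerant testing. Halfspaces can be tested non-tolerantly with $\mathrm{poly}(1/\epsilon)$ queries [18]; see [8] for a recent relative-error version and [4,6] for testing with bounded unlabeled pools. The closest result is due to De, Mossel and Neeman [9]. They gave the first dimension-free, fully tolerant tester for Gaussian halfspaces, as a case of a general bound that is exponential in $\mathrm{poly}(1/\epsilon)$. Gradient-based dimension reduction also underlies the query learners of [10], whose query counts grow with $d$. In the other direction, a two-point argument as in [14] gives a quadratic lower bound. We know of no earlier superquadratic one.

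**Our Contributions** All results concern homogeneous separators and the uniform distribution.

(1) A random $k$-dimensional subspace preserves the noise rate to within $\tilde O(1/\sqrt k)$ (Theorem 3.1). Hence $\eta$ can be estimated with $\tilde O(\min\{d/\epsilon^2,1/\epsilon^4\})$ labels, requested in one batch (Corollary 3.2).

(2) Without knowing $\eta$, one can certify a given separator with $\tilde O(\min\{d\kappa^2,\kappa^4\})+\tilde O(\ln\frac1\epsilon)$ labels (Theorem 4.1).

(3) The exponents in both label bounds are optimal (Theorem 5.1).

The restriction theorem is analogous to sampling theorems for dense constraint satisfaction [1] and for matrices [20,22]. Its main difficulty is that neither the labels nor the classifiers are smooth. As in [3], we count only labels. Our algorithms may use exponentially many unlabeled examples and exponential time.

**Lower Bounds** A fourth power also appears in non-adaptive sketching of eigenvalues [22]. For the related problem of testing positive semidefiniteness, adaptivity reduces it to a square [19]. We defeat adaptivity by hiding a planted direction in an unknown linear combination of several random matrices, so that power iteration has no matrix to work on. Earlier lower bounds for planted matrices count matrix-vector products [21] or rounds of measurements [15]. Ours counts single numbers and allows any number of rounds.

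**Structure of This Paper** Section 2 fixes the model. Section 3 proves the restriction theorem, Section 4 builds the certifier, and Section 5 proves the lower bound. Section 6 lists open questions. Appendix A states the standard results that we use.

## 2 Preliminaries

Let $d\ge3$, let $D$ be uniform on the unit sphere in $\mathbb R^d$, and let $h_w(x)=\operatorname{sign}(w\cdot x)$. An oracle answers each request at $x$ with an independent label in $\{-1,1\}$ of mean $f(x)$. The measurable function $f$ is arbitrary, and we identify the oracle with it. We extend it by $f(x)=f(x/|x|)$. By attaching an independent random radius to each example, we may take $x$ to be standard Gaussian. Define
$$\operatorname{cor}_f(w)=\mathbf E f(x)h_w(x),\qquad \operatorname{opt}(f)=\max_{w\neq0}\operatorname{cor}_f(w).$$
The error of $h_w$ is $\operatorname{err}(w)=(1-\operatorname{cor}_f(w))/2$. The *noise rate* is $\eta=(1-\operatorname{opt}(f))/2$, and the excess error is $\Delta=\operatorname{err}(w)-\eta$.

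**Definition 1** *An $(\epsilon,\delta)$-certifier receives a unit vector $w$. With probability at least $1-\delta$, it accepts if $\Delta\le\epsilon/2$ and rejects if $\Delta>\epsilon$. An $(\epsilon,\delta)$-estimator outputs a number within $\epsilon$ of $\eta$ with probability at least $1-\delta$.*

Throughout, $0<\epsilon,\delta<1/2$. Our algorithms request labels only for examples drawn i.i.d. from $D$. Rejection sampling lets them obtain a labeled example from any known distribution with bounded density relative to $D$, or to the standard Gaussian. The lower bounds also allow *membership queries*, that is, requests at arbitrary points.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The notation $\tilde O$ hides factors polylogarithmic in its argument.

## 3 Estimating the Noise Rate in a Random Subspace

Let $\Gamma$ be a $d\times k$ matrix of independent standard Gaussians, and let $z$ be uniform on the unit sphere in $\mathbb R^k$. In this section $g$ and $g'$ denote fresh standard Gaussian variables or vectors. Put
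$$\tilde f(x)=\mathbf E_g\, f\big(\sqrt{1-k^{-2}}\,x+g/k\big),\qquad F_\Gamma(u)=\mathbf E_z\,\tilde f(\Gamma z)\operatorname{sign}(u\cdot z).$$

**Theorem 3.1** (Restriction) *There are absolute constants $C,k_0$ such that, for all $d$, all oracles $f$ and all $k\ge k_0$, with probability at least $1-1/k$,*
$$\Big|\max_{|u|=1}F_\Gamma(u)-\operatorname{opt}(f)\Big|\le\frac{(\ln k)^C}{\sqrt k}.$$

---

**Algorithm 1** Estimate (accuracy $\gamma$, oracle $f$)

(1) Choose $k=\tilde O(\gamma^{-2})$, with $k\ge\max\{k_0,10\}$, so that the bound in Theorem 3.1 is at most $\gamma/2$. Let $N$ be a sufficiently large constant times $\min\{d,k\}/\gamma^2$.

(2) **if** $d\le k$, draw $x_1,\dots,x_N$ from $D$ and set $z_i=x_i$.
**else** draw $\Gamma$ and $z_1,\dots,z_N$, and rejection sample $x_i\sim N(\sqrt{1-k^{-2}}\,\Gamma z_i,\ k^{-2}I)$.

(3) Request the labels $y_i$ of the $x_i$, and **return** $\max_u\frac1N\sum_i y_i\operatorname{sign}(u\cdot z_i)$.

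---

**Corollary 3.2** *There is an $(\epsilon,\delta)$-estimator that requests $\tilde O(\min\{d/\epsilon^2,1/\epsilon^4\})\ln\frac1\delta$ labels, in one batch.*

*Proof:* By Theorem 3.1 and Fact A.1, Algorithm 1 is within $\gamma$ of $\operatorname{opt}(f)$ with probability at least $3/4$. Take the median of $O(\ln\frac1\delta)$ runs with $\gamma=\epsilon$. ∎

To prove the theorem, we expand the sign function into waves. Waves of low frequency transfer from the subspace to $\mathbb R^d$ by an interpolation. Waves of high frequency matter only near a short list of directions that does not depend on $\Gamma$. Subtracting the nearest of these directions turns them into low frequencies.

For the rest of this section, $k$ is large, $\bar\Gamma=\Gamma/\sqrt k$, and
$$L=\lceil\ln^3k\rceil,\qquad R=\sqrt{2\ln(2k)},\qquad\Omega=100R.$$
We write $A\lesssim B$ for $A\le(\ln k)^{O(1)}B$, with an absolute exponent. An event is *overwhelming* if it fails with probability $O(e^{-L})$. By Markov's inequality, a variable whose $L$-th moment norm is $\lesssim B$ is itself $\lesssim B$ with overwhelming probability. We will intersect only $\exp(O(\ln^2k))$ such events.

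### 3.1 Sampling from the Subspace

Let $j\in\{1,2\}$, let $Z$ be a uniformly random $k\times j$ matrix with orthonormal columns, and let $\Pi=I-ZZ^{\mathsf T}$. A uniformly random orthogonal matrix $O$ contains $p=\lfloor k/2\rfloor$ disjoint blocks of columns, each distributed like $Z$. For fixed $O$, the matrix $\Gamma O$ is standard Gaussian. An average over $Z$ of a function of $\Gamma Z$ is therefore an average, over $O$, of empirical means of $p$ independent terms. Moment bounds for these means carry over by Minkowski's inequality. We call this *averaging over blocks*.

**Lemma 3.3** *Let $V$ be a vector in a Hilbert space, with $|V|\le1$, determined by $\Gamma Z$ and an independent seed. Put $M=\mathbf E\,VV^*$. The following hold with overwhelming probability.*

*(a) $\mathbf E[VV^*\mid\Gamma]\lesssim M+I/k$ in the semidefinite order.*

*(b) If $V\in\mathbb R^d$, then for every unit $u\in\mathbb R^k$ there is $\mu\in\mathbb R^d$ with $|\mu|\le1$ and*
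$$\mathbf E\big[(V\cdot(\bar\Gamma\Pi u-\mu))^2\mid\Gamma\big]\lesssim1/k.$$

*Proof:* The vector $Y=(M+I/k)^{-1/2}V$ satisfies $|Y|^2\le k$ and $\mathbf E\,YY^*\preceq I$. Fact A.2 and averaging over blocks give (a).

For (b), let $U$ be spanned by the eigenvectors of $M$ with eigenvalue at least $1/k$. Then $\dim U\le k$. Write $V=V_1+V_2$ with $V_1\in U$ and $V_2\perp U$. Let $\mathcal E$ be the image under $M^{1/2}$ of the unit ball of $U$. Its radius and Gaussian width are at most $\sqrt{\operatorname{tr}M}\le1$. The minimax theorem and Fact A.3 give, for all unit $u$ at once,
$$\min_{\mu\in U,\,|\mu|\le1}\ \max_{a\in\mathcal E}\ a\cdot(\bar\Gamma u-\mu)\le\max_{a\in\mathcal E}\big(|\bar\Gamma^{\mathsf T}a|-|a|\big)\lesssim k^{-1/2}.$$
Take the minimizing $\mu$. Since $I/k\preceq M$ on $U$, part (a) gives
$$\mathbf E[(V_1\cdot(\bar\Gamma u-\mu))^2\mid\Gamma]\lesssim1/k.$$
Replacing $u$ by $\Pi u$ costs another $\lesssim1/k$. Indeed, the projection of $\bar\Gamma$ onto $U$ has norm $\lesssim1$, and $\mathbf E|Z^{\mathsf T}u|^2=j/k$.

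It remains to show that $\|\mathbf E[\Pi\Gamma^{\mathsf T}V_2V_2^{\mathsf T}\Gamma\Pi\mid\Gamma]\|\lesssim1$. By averaging over blocks, it suffices to bound the moments of $\|B\|^2/p$. Here row $i$ of $B$ is $V_{2,i}^{\mathsf T}\Gamma$ with the entries in column block $i$ erased, and $V_{2,i}$ is computed from that block.

Select each block, and each leftover column, independently with probability $1/2$. Let $B'$ keep only the rows of selected blocks and the unselected columns. Then $B=4\mathbf E B'$, where the expectation is over the selection. For a fixed selection, the nonzero part of $B'$ is $W\Gamma'$, where $W$ has the selected rows $V_{2,i}^{\mathsf T}$ and $\Gamma'$ is an independent Gaussian matrix. We have $|W|\le\sqrt k$. Since $\|\mathbf E V_2V_2^{\mathsf T}\|\le1/k$, Fact A.2 gives $\|W\|\lesssim1$ in moment norm. Fact A.4 now gives $\|B\|\lesssim\sqrt k$ in $2L$-th moment norm, as required. ∎

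### 3.2 Low Frequencies

Call a $C^2$ function $\phi:\mathbb R^d\to\mathbb C$ *regular* if $|\phi|\le1$ and $|\nabla^2\phi|\le k^5$ everywhere. For any $|\phi|\le1$, the blurred function $\phi_{[s]}(x)=\mathbf E\,\phi(x+\sqrt s\,g)$ satisfies
$$|\nabla\phi_{[s]}|\le s^{-1/2},\qquad|\nabla^2\phi_{[s]}|\le\sqrt2/s,\tag{1}$$
by Gaussian integration by parts and Bessel's inequality. In particular, $\tilde f(x)e^{i\xi\cdot x}$ is regular when $|\xi|\le4k^2$. Define
$$\hat\phi(\xi)=\mathbf E\,\phi(g)e^{i\xi\cdot g},\qquad I_\phi(t,u)=\mathbf E_z\,\phi(\Gamma z)e^{it\sqrt k\,u\cdot z},\qquad B_\phi(t,\mu)=e^{-t^2(1-|\mu|^2)/2}\,\hat\phi(t\mu).$$

We consider a random regular $\phi$ in either of two settings.

- In the first, $\phi$ is independent of $\Gamma$ and $z$, and $Z=z$.
- In the second, $\phi$ is determined by $\Gamma z_0$ for a uniform unit vector $z_0$. The vector $z$ in $I_\phi$ is then uniform on the unit sphere of $z_0^\perp$, and $Z=(z_0,z)$.

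**Lemma 3.4** *Fix a finite set $\mathcal A$ of unit vectors in $\mathbb R^d$. In either setting, with overwhelming probability, for every unit $u$ there is $\mu$ with $|\mu|\le1$ such that*
$$\mathbf E\Big[\sup_{|t|\le\Omega}|I_\phi(t,u)-B_\phi(t,\mu)|\ \Big|\ \Gamma\Big]\lesssim k^{-1/2}$$
*and $|a\cdot(\bar\Gamma u-\mu)|\lesssim\sqrt{|\mathcal A|/k}$ for all $a\in\mathcal A$.*

*Proof:* We use the Gaussian interpolation from Stein's method. Fix $\Gamma,\phi,u,t$ and any $|\mu|\le1$. Let $X=Az=(\Gamma z,\ t\sqrt k\,u\cdot z)$. Let $X'=(x',\tau')$ be an independent centered Gaussian with covariance
$$\Sigma=\begin{pmatrix}I&t\mu\\ t\mu^{\mathsf T}&t^2\end{pmatrix}.$$
Put $\psi(x,\tau)=\phi(x)e^{i\tau}$ and $\psi_s(X)=\mathbf E_{X'}\psi(\sqrt{1-s}\,X+\sqrt s\,X')$. The function $H(s)=\mathbf E_z\psi_s(X)$ runs from $H(0)=I_\phi(t,u)$ to $H(1)=B_\phi(t,\mu)$.

The sphere carrying $z$ has dimension $n=k-j$ and tangent projection $\Pi$. Since a spherical Laplacian has mean zero,
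$$\mathbf E_z[X\cdot\nabla\psi_s]=\mathbf E_z\langle A\Pi A^{\mathsf T}/n,\ \nabla^2\psi_s\rangle.$$
Combining this with Gaussian integration by parts gives
$$H'(s)=\frac1{2(1-s)}\,\mathbf E_z\big\langle\Sigma-A\Pi A^{\mathsf T}/n,\ \nabla^2\psi_s(X)\big\rangle.\tag{2}$$

Now $\psi_s(x,\tau)=e^{i\sqrt{1-s}\,\tau}\Phi(\sqrt{1-s}\,x)$, where $\Phi(y)=\mathbf E\,\phi(y+\sqrt s\,x')e^{i\sqrt s\,\tau'}$. With $\vartheta=1/(2+2\Omega^2)$, we have
$$\Phi(y)=\mathbf E_g\big[\phi_{[\vartheta s]}(y+\sqrt{(1-\vartheta)s}\,g)\,c(g)\big],$$
$$c(g)=\exp\Big(it\sqrt{\tfrac s{1-\vartheta}}\,\mu\cdot g+\tfrac{st^2|\mu|^2}{2(1-\vartheta)}-\tfrac{st^2}2\Big).$$
Both expressions for $\Phi$ are convolutions of $\phi$ with finite complex measures. They agree because both multiply $e^{i\xi\cdot y}$ by $\exp(-\frac s2(|\xi|^2+2t\xi\cdot\mu+t^2))$.

Our choice of $\vartheta$ gives $|c(g)|\le2$. Put $y=\sqrt{1-s}\,\Gamma z+\sqrt{(1-\vartheta)s}\,g$. Then (2) bounds $|H'(s)|$ by
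$$\mathbf E_{z,g}\Big[\big|\langle I-\tfrac1n\Gamma\Pi\Gamma^{\mathsf T},\nabla^2\phi_{[\vartheta s]}(y)\rangle\big|+2\Omega\big|(\mu-\tfrac kn\bar\Gamma\Pi u)\cdot\nabla\phi_{[\vartheta s]}(y)\big|+\Omega^2\big|1-\tfrac kn|\Pi u|^2\big|\Big].$$
This bound does not involve $t$. Integrate it over $s$ and average over $\phi$.

The first term does not involve $u$ or $\mu$. Given $Z$, $\Gamma Z$ and the seeds, the Hessian is fixed and $\Gamma\Pi\Gamma^{\mathsf T}$ is a sum of $n$ independent Gaussian outer products. The inner product is thus a centered Gaussian quadratic of variance $\frac2n|\nabla^2\phi_{[\vartheta s]}|^2$. Also $\int_0^1\min\{k^5,\sqrt2/(\vartheta s)\}\,ds\lesssim1$. By Fact A.4 and Minkowski's inequality, this term contributes $\lesssim k^{-1/2}$ with overwhelming probability. The third term contributes $O(\Omega^2/k)$.

For the second term, apply Lemma 3.3(b) to the following vector. Draw $s$ with density $1/(2\sqrt s)$ on $(0,1)$. With probability $1/3$ each, let $V$ be the real or the imaginary part of $\sqrt{\vartheta s}\,\nabla\phi_{[\vartheta s]}(y)$. Otherwise let $V$ be uniform in $\mathcal A$, or zero if $\mathcal A$ is empty. By (1), $|V|\le1$. With the resulting $\mu$, Cauchy–Schwarz bounds the contribution of the second term by $\lesssim k^{-1/2}$.

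For each $a\in\mathcal A$, the same application gives $\mathbf E_Z(a\cdot(\bar\Gamma\Pi u-\mu))^2\lesssim|\mathcal A|/k$. Jensen's inequality and $\mathbf E\,\Pi=\frac nkI$ give the last claim. ∎

### 3.3 High Frequencies

Fix $q=(\ln k)^{C_1}/k$, with $C_1$ so large that the last bound of Lemma 3.4 is at most $0.01$ whenever $|\mathcal A|\le4/q$.

**Lemma 3.5** *For any random function $\phi$ with $|\phi|\le1$, there is a list of at most $2/q$ points such that every $\xi$ with $\mathbf E|\hat\phi(\xi)|^2\ge q$ is within distance $R$ of the list.*

*Proof:* Consider $n$ such points at pairwise distances above $R$. The Gram matrix of their waves has entries $e^{-|\xi-\xi'|^2/2}$, so its norm is at most $1+n/(2k)$. Hence $nq\le1+nq/2$. A maximal separated set is the required list. ∎

We will use the following observation twice. Suppose that $u$ is a unit vector and
$$|\mu|^2\ge0.99,\quad|a-\mu|\le0.02,\quad|a\cdot(\bar\Gamma u-\mu)|\le0.05,\quad|\bar\Gamma^{\mathsf T}a|^2\le|a|^2+0.05.$$
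Expanding the square gives
$$|u-\bar\Gamma^{\mathsf T}a|^2\le1-|\mu|^2+|a-\mu|^2+0.15\le1/4.\tag{3}$$
With overwhelming probability, the fourth hypothesis holds for all $|a|\le2$ in any fixed line or plane.

**Lemma 3.6** *There are $\beta\lesssim k^{-1/2}$, with $\beta^2\ge q$, and a set $\Xi\subset\mathbb R^d$ of size $\exp(O(\ln^2k))$, not depending on $\Gamma$, with the following property. Except with probability $e^{-L/2}$, every $\zeta\in\mathbb R^k$ satisfying*
$$|\zeta|\le k^2,\qquad\big|\mathbf E_z\,\tilde f(\Gamma z)e^{i\sqrt k\,\zeta\cdot z}\big|\ge\beta$$
*is within distance $\Omega$ of $\bar\Gamma^{\mathsf T}\Xi$.*

*Proof:* We first show how to halve a frequency. Fix a regular $\phi$ and a radius $r>\Omega$. Let $\sin\alpha=\Omega/r$ and $\phi_y(x)=\phi(y\cos\alpha+x\sin\alpha)$, which is regular. Take the list of Lemma 3.5 for $\phi_y$ with $y$ standard Gaussian. Apply Lemma 3.4 in the second setting to $\phi_{\Gamma z_0}$, with $\mathcal A$ the directions of the listed points.

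Suppose that $r/2\le|\zeta|\le r$ and $|\mathbf E_z\phi(\Gamma z)e^{i\sqrt k\zeta\cdot z}|\ge\beta$. Put $u=\zeta/|\zeta|$ and $t=|\zeta|\sin\alpha\in[50R,\Omega]$. For an orthonormal random pair $(z_0,z)$, the vector $z_0\cos\alpha+z\sin\alpha$ is uniform. Therefore $\mathbf E_{z_0}|I_{\phi_{\Gamma z_0}}(t,u)|\ge\beta$.

Take $\beta=(\ln k)^{C_2}/\sqrt k$, with $C_2$ sufficiently large. Lemma 3.4 gives $\mu$ with $\mathbf E_{z_0}|B_{\phi_{\Gamma z_0}}(t,\mu)|\ge\beta/2$. This forces $t^2(1-|\mu|^2)\le R^2$, so $|\mu|^2\ge0.99$. Lemma 3.3(a), applied to the vector $\phi_{\Gamma z_0}$ in Gaussian $L^2$, also gives
$$\beta^2/4\le\mathbf E_{z_0}|\hat\phi_{\Gamma z_0}(t\mu)|^2\lesssim\mathbf E_y|\hat\phi_y(t\mu)|^2+1/k.$$
Thus $\mathbf E_y|\hat\phi_y(t\mu)|^2\ge q$, and some listed $\xi$ is within $R$ of $t\mu$. Apply (3) with $a=\xi/t$ and multiply by $|\zeta|$. The point $\xi'=\xi/\sin\alpha$ satisfies
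$$|\zeta-\bar\Gamma^{\mathsf T}\xi'|\le r/2,\qquad|\xi'|\le2r.$$
Let $\Xi(\phi,r)$ consist of $0$ and the rescaled listed points of norm at most $2r$. The point $0$ handles the case $|\zeta|<r/2$.

Now start with $\Xi_0=\{0\}$ and $r_i=k^22^{-i}$. While $r_i>\Omega$, put
$$\Xi_{i+1}=\big\{\xi+\xi':\ \xi\in\Xi_i,\ \xi'\in\Xi(\tilde f(x)e^{i\xi\cdot x},r_i)\big\}.$$
All these points have norm at most $4k^2$, so the functions involved are regular. Multiplying $\tilde f$ by $e^{i\xi\cdot x}$ and replacing $\zeta$ by $\zeta-\bar\Gamma^{\mathsf T}\xi$ leaves the coefficient in the statement unchanged. By induction, $\zeta$ is within $r_i$ of $\bar\Gamma^{\mathsf T}\Xi_i$. There are $O(\ln k)$ levels with branching at most $k$. A union bound over this fixed tree finishes the proof. ∎

### 3.4 Proof of the Restriction Theorem

Let $w^*$ be optimal for $f$, and take $u$ proportional to $\Gamma^{\mathsf T}w^*$. Then $F_\Gamma(u)=\mathbf E_z(\tilde fh_{w^*})(\Gamma z)$, whose mean is at least $\operatorname{opt}(f)-O(1/k)$. Hoeffding's inequality and averaging over blocks bound its deviation by $\lesssim k^{-1/2}$. This proves one direction.

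For the other direction, consider the blurred square wave
$$\mathbf E_g\operatorname{sign}\sin\big(\pi(\tau+g/k)/k\big)=\sum_\omega\nu_\omega e^{i\omega\tau}.$$
Here $\omega$ ranges over the odd multiples of $\pi/k$, and $|\nu_\omega|=2e^{-\omega^2/2k^2}/(k|\omega|)$. Keep only the set $\mathcal W$ of frequencies with $|\omega|\le k^2$. The discarded coefficients have absolute sum $O(1/k)$, and $\sum_{\mathcal W}|\nu_\omega|=O(\ln k)$. The variable $\sqrt k\,u\cdot z$ has bounded density and absolute value at most $\sqrt k$. Hence
$$F_\Gamma(u)=\sum_{\omega\in\mathcal W}\nu_\omega I(\omega)+O(1/k),\qquad I(\omega)=\mathbf E_z\tilde f(\Gamma z)e^{i\omega\sqrt k\,u\cdot z}.\tag{4}$$

Let $\Xi'$ be the list of Lemma 3.5 for the single function $\tilde f$. The *anchors* are $0$ and the points $\xi/\omega$ with $\xi\in\Xi\cup\Xi'$ and $\omega\in\mathcal W$. There are $\exp(O(\ln^2k))$ of them, and they do not depend on $\Gamma$. We may therefore assume that $|\bar\Gamma^{\mathsf T}w|\ge\frac23|w|$ for every anchor $w$.

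For each anchor with $|w|\le3$, apply Lemma 3.4 in the first setting to $\phi_\omega(x)=\tilde f(x)e^{i\omega w\cdot x}$, drawing $\omega\in\mathcal W$ with probability proportional to $|\nu_\omega|$. Let $\mathcal A$ consist of orthonormal bases of the spaces $\operatorname{span}(\xi,w)$, for $\xi\in\Xi'$. With probability at least $1-e^{-L/3}$, all these conclusions hold together with Lemma 3.6 and with the fourth hypothesis of (3) on these spaces.

Fix any unit $u$. Choose the anchor $w$ that minimizes $\rho=|u-\bar\Gamma^{\mathsf T}w|$. Then $\rho\le1$, so $|w|\le3$. Write $u=\bar\Gamma^{\mathsf T}w+\rho u'$ with $|u'|=1$, and let $\mu$ be the vector supplied for $u'$. For standard Gaussian $x$, put
$$T=w\cdot x+\rho\big(\mu\cdot x+\sqrt{1-|\mu|^2}\,g'\big),\qquad B(\omega)=\mathbf E\,\tilde f(x)e^{i\omega T}.$$
Then $I(\omega)=I_{\phi_\omega}(\omega\rho,u')$ and $B(\omega)=B_{\phi_\omega}(\omega\rho,\mu)$. Consequently,
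$$\sum_{\omega\in\mathcal W:\ |\omega|\rho\le\Omega}|\nu_\omega|\,|I(\omega)-B(\omega)|\lesssim k^{-1/2}.$$

When $|\omega|\rho>\Omega$, both coefficients have absolute value less than $\beta$:

- If $|I(\omega)|\ge\beta$, Lemma 3.6 supplies an anchor whose image is within $\Omega/|\omega|<\rho$ of $u$. This contradicts the choice of $w$.
- If $|B(\omega)|\ge\beta$, then $|\mu|^2\ge0.99$, and some $\xi\in\Xi'$ is within $R$ of $\omega w+\omega\rho\mu$. Apply (3) to $u'$ and $a=(\xi-\omega w)/(\omega\rho)$. The image of the anchor $\xi/\omega=w+\rho a$ is within $\rho/2$ of $u$, again a contradiction.

Since $T$ has variance at most $16$, equation (4) now gives
$$F_\Gamma(u)-\mathbf E\,\tilde f(x)\operatorname{sign}(T+g/k)\lesssim k^{-1/2}.$$
By the definition of $\tilde f$, the expectation has the form $\mathbf E f(x)\operatorname{sign}(w'\cdot x+\sigma g)$ for some $w'$ and $\sigma>0$. Write $x=r\bar x$ with $|\bar x|=1$, and replace $g$ by $v\cdot\bar x$ for an independent standard Gaussian vector $v$. The expectation becomes $\mathbf E_{r,v}\operatorname{cor}_f(rw'+\sigma v)$, which is at most $\operatorname{opt}(f)$. ∎

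## 4 The Certifier

**Theorem 4.1** *There is an $(\epsilon,\delta)$-certifier that does not know $\eta$ and, for every oracle and every $w$, requests with probability at least $1-\delta$ at most*
$$\tilde O\big(\min\{d\kappa^2,\kappa^4\}\big)\ln\frac1\delta+O\Big(\ln\frac1\epsilon\,\ln\frac{\ln(3/\epsilon)}\delta\Big)$$
*labels, where $\kappa=2+\eta/\epsilon$.*

We localize to a band around the given separator, as in [3,2], and stretch the band as in [11]. For $0<b\le1$, let $A_b=I-(1-b)ww^{\mathsf T}$, and let $D_b$ be the law of the direction of $A_bx$. Its density relative to $D$ is
$$q_b(x)=b^{-1}\big(1+(b^{-2}-1)(w\cdot x)^2\big)^{-d/2}\le1/b.$$
The band $\mathcal B_t=\{x:|w\cdot x|\le t/\sqrt d\}$ has $D$-measure at most $t$ [3, Lemma A.2]. If $b=\min\{1,t\}$, then $q_b\ge1/(2b)$ on $\mathcal B_t$.

If $v$ makes an angle $\theta$ with $w$, then
$$\Pr_D[h_v\ne h_w,\ x\notin\mathcal B_t]\le\frac\theta\pi\,e^{-t^2/(6\theta^2)}.\tag{5}$$
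To see this, project $x$ onto a plane containing $v$ and $w$. The length $\rho$ of the projection is independent of its direction. Disagreement implies $|w\cdot x|\le\rho\theta$, and $\Pr[\rho>s]=(1-s^2)_+^{(d-2)/2}\le e^{-ds^2/6}$.

Fix an optimal $w^*$, and let $\theta^*$ be its angle with $w$.

**Lemma 4.2** *Given $r\ge\theta^*$ and $0<\epsilon'\le r$, one can estimate $\Delta$ to within $\epsilon'$, with confidence $1-\delta$, using $\tilde O(\min\{d\kappa'^2,\kappa'^4\})\ln\frac1\delta$ labels, where $\kappa'=2r/\epsilon'$.*

*Proof:* Put $\Lambda=10\sqrt{\ln\kappa'}$, $t=\Lambda r$, $\theta_0=4\pi t$ and $t'=\Lambda\theta_0$. Then $\frac{\theta_0}\pi e^{-\Lambda^2/6}\le\epsilon'/8$. Let $f_0$ equal $f$ on $\mathcal B_t$, equal $h_w$ on $\mathcal B_{t'}\setminus\mathcal B_t$, and vanish elsewhere. Define $G(v)=\frac12\mathbf E_D\,f_0(h_v-h_w)$.

By (5), $G(w^*)\ge\Delta-\epsilon'/4$. Replacing labels by $h_w$ cannot increase the advantage of $v$ over $w$. So if $v$ is within angle $\theta_0$ of $w$, then (5) gives $G(v)\le\Delta+\epsilon'/8$. If the angle is larger, the disagreement region of $v$ contains that of a vector at angle $\theta_0$. Its part in $\mathcal B_{t'}$ then has measure at least $\theta_0/(2\pi)$, so $G(v)\le2t-\theta_0/(2\pi)=0$. Hence $|\max G-\Delta|\le\epsilon'/4$.

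Let $b=\min\{1,t'\}$. Define $f'(x)=f_0(x')/(2bq_b(x'))$, where $x'$ is the direction of $A_bx$. Then $|f'|\le1$, and a label for $f'$ can be simulated from at most one label for $f$. Changing variables gives
$$\max G=b\,\big(\operatorname{opt}(f')-\operatorname{cor}_{f'}(w)\big).$$
Estimate both terms to within $\epsilon'/(4b)$, the first by Corollary 3.2 and the second by an average. Since $b/\epsilon'=O(\kappa'\ln\kappa')$, the label bound follows. ∎

---

**Algorithm 2** Certify (separator $w$, accuracy $\epsilon$, confidence $\delta$)

(1) **for** $r=\pi,\pi/2,\pi/4,\dots$
 **if** $r\le\epsilon$, **accept**.
 Estimate the error of $h_w$ under $D_{\min\{1,3r\}}$ to within $0.001$.
 **if** the estimate exceeds $0.005$, go to (2).

(2) **for** $\epsilon'=r,r/2,r/4,\dots$
 Compute an estimate $\hat\Delta$ by Lemma 4.2.
 **if** $\hat\Delta>\epsilon/2+\epsilon'$, **reject**; **else if** $\epsilon'\le\epsilon/4$, **accept**.

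The $i$-th estimate in each loop is allowed failure probability $\delta/(2i(i+1))$.

---

*Proof of Theorem 4.1:* Assume that all estimates are accurate. We claim that loop (1) maintains $\theta^*\le r$. Suppose that $r/2<\theta^*\le r$. Since $w^*$ is optimal, $h_w$ has error mass at least $\theta^*/(2\pi)$ where the two disagree. By (5), at least $\theta^*/(4\pi)>r/(8\pi)$ of this mass lies in $\mathcal B_{3r}$. The error being estimated is then at least $1/(48\pi)>0.006$, so $r$ is not halved. This proves the claim, and all decisions are therefore correct.

If loop (2) is reached, the last error estimated in loop (1) is at least $0.004$. Since $q_b\le1/b$, this implies $r=O(\operatorname{err}(w))=O(\eta+\Delta)$. Loop (2) stops as soon as $\epsilon'<\max\{\epsilon,\Delta\}/4$, or earlier. Thus $r/\epsilon'=O(\kappa)$ in each of its $O(\ln\kappa)$ passes. Lemma 4.2 gives the first term of the bound, and loop (1) gives the second. ∎

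## 5 A Matching Lower Bound

**Theorem 5.1** *For every $c>0$ there is $\kappa_0$ such that the following holds. Let $d\ge3$, $0<\eta_0\le1/2$ and $\kappa:=\eta_0/\epsilon\ge\kappa_0$. No algorithm making at most*
$$\kappa^{-c}\min\{d\kappa^2,\kappa^4\}$$
*adaptive membership queries is an $(\epsilon,1/3)$-certifier, or an $(\epsilon/4,1/3)$-estimator, for all oracles of noise rate at most $\eta_0$.*

We derive this from a statement about noisy linear measurements.

**Theorem 5.2** *Fix $0<c<1$. Let $s=\lceil m^{c/100}\rceil$ and $\lambda=100$. Let $G\in\mathbb R^{s\times m\times m}$ and $X=(X_1,X_2)\in\mathbb R^m\times\mathbb R^m$ be standard Gaussian, and let $v$ be a uniform unit vector in $\mathbb R^s$, all independent. Put*
$$S=\lambda m^{-1/2}\,v\otimes X_1\otimes X_2.$$
*An algorithm adaptively chooses at most $m^{5/c}$ tensors $A$, with $\sum|A|^2\le m^{2-c}$. For each it observes $\langle A,T\rangle$ plus an independent standard Gaussian. Then the total variation distance between its transcripts for $T=G$ and for $T=G+S$ tends to $0$ as $m\to\infty$, uniformly over algorithms.*

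### 5.1 From Measurements to Labels

*Proof of Theorem 5.1, given Theorem 5.2:* It suffices to prove the bound with $\kappa^{-4c}$ in place of $\kappa^{-c}$, for $0<c<1$. Write a standard Gaussian point as $x=(x_0,x')$, and let $w=e_0$. Put $\Lambda=2\sqrt{\ln\kappa}$, $b=\eta_0/\Lambda$ and $\gamma=\epsilon/b=\Lambda/\kappa$. For $p:\mathbb R^{d-1}\to[-1,1]$, define
$$F(x)=\begin{cases}\operatorname{sign}(x_0),&|x_0|>\eta_0,\\ e^{-(b^{-2}-1)x_0^2/2}\,p(x'),&|x_0|\le\eta_0.\end{cases}$$
The oracle multiplies the queried unit vector by a fresh Gaussian radius, and answers with mean $F$ at the resulting point. By symmetry in $x_0$, $\operatorname{err}(w)$ does not depend on $p$, and it is at most $\eta_0$. An $(\epsilon/4,1/3)$-estimator would therefore also separate $\Delta\le\epsilon/2$ from $\Delta>\epsilon$.

Rescaling $x_0$ by $b$ shows that the inner region contributes $b\,\mathbf E\,p(x')h_{A_bw'}(x)$ to the correlation of any $w'$, up to an error $be^{-\Lambda^2/2}=b\kappa^{-2}$. On the outer region no separator beats $w$. For a unit $u\perp w$, the separator $w+bu$ loses only $O(b\kappa^{-2})$ there. For large $\kappa$, we conclude:

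(i) If $\mathbf E\,p(x')h_{w'}(x)\le\gamma/2$ for all $w'$, then $\Delta\le\epsilon/2$.

(ii) If $\mathbf E\,p(x')h_{w+u}(x)\ge3\gamma$ for some unit $u\perp w$, then $\Delta>\epsilon$.

If $d\le\kappa^c$, compare $p=0$ with $p=6\gamma\operatorname{sign}(x_1)$. These satisfy (i) and (ii) respectively, and each label contributes $O(\gamma^2)$ to the relative entropy. So $\Omega(\kappa^2/\ln\kappa)$ labels are needed, which suffices.

Otherwise let $m=\lfloor\min\{d/4,\kappa^{2-c}\}\rfloor$. Take disjoint coordinate blocks $a\in\mathbb R^s$ and $y,y'\in\mathbb R^m$ of $x'$. Set
$$A(x')=\frac{\gamma\ln\kappa}{\sqrt m}\;a\otimes y\otimes y'$$
if $|a|\le2\sqrt s$ and $|y|,|y'|\le2\sqrt m$, and set $A(x')=0$ otherwise. Let
$$p(x')=\mathbf E_{g\sim N(0,1)}\operatorname{clip}_{[-1,1]}\frac{\langle A(x'),T\rangle+g}{\ln\kappa}.$$
Each label can be simulated from one measurement with $|A|^2\le64\gamma^2sm\ln^2\kappa$. Hence $\kappa^{-4c}\min\{d\kappa^2,\kappa^4\}$ labels fit within both budgets of Theorem 5.2.

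Write $T(x)=\langle T,a\otimes y\otimes y'\rangle$. In both cases $|T|\le2\sqrt s\,m$ with probability $1-o(1)$. The cubic $\gamma T(x)/\sqrt m$ then has $L^2$ norm at most $\kappa^{-c/4}$. By Fact A.4, the truncation and clipping are active with probability $\kappa^{-\omega(1)}$, so
$$\mathbf E\,|p(x')-\gamma T(x)/\sqrt m|=o(\gamma).$$
For unit $w'$, we have $\mathbf E[T(x)\mid w'\cdot x=t]=T(w')(t^3-3t)$. Therefore $\mathbf E\,T(x)h_{w'}(x)=-\sqrt{2/\pi}\;T(w')$.

The maximum of $|T(w')|$ over unit vectors is $3^{-3/2}\|T\|_{\rm inj}$, where $\|T\|_{\rm inj}$ is the maximum of the trilinear form over three unit vectors. By Fact A.4, with probability $1-o(1)$ we have $\|G\|_{\rm inj}\le3\sqrt m$ and $\|G+S\|_{\rm inj}\ge96\sqrt m$. For $T=G$, all correlations in (i) are thus below $0.47\gamma$. For $T=G+S$, a suitable $w'=(w+u)/\sqrt2$ has correlation above $5\gamma$, so (ii) holds. A certifier or estimator would contradict Theorem 5.2. ∎

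The rest of this section proves Theorem 5.2. We show that the algorithm cannot detect $S$ even if it is told $v$ after its last measurement. We may assume that it is deterministic. Constants may depend on $c$, the parameter $m$ is large, and *negligible* means $m^{-\omega(1)}$.

We will use the classical dyadic argument of Rademacher and Menshov three times.

**Lemma 5.3** *Let $x_1,\dots,x_n$ be vectors, let $x_I=\sum_{l\in I}x_l$, and let $\ell=1+\lceil\log_2n\rceil$. Let $B_t$ be linear maps and $I_t$ initial or final segments of $\{1,\dots,n\}$. If $\sum_{t:I\subseteq I_t}|B_tx_I|^2\le K|x_I|^2$ for every dyadic interval $I$, then*
$$\sum_t|B_tx_{I_t}|^2\le\ell K\sum_{I\ \rm dyadic}|x_I|^2.$$
*The last sum is at most $\ell\,|\sum_lx_l|^2$ for orthogonal vectors. The same holds in expectation for martingale differences.*

*Proof:* Split each $I_t$ into at most $\ell$ dyadic intervals and apply Cauchy–Schwarz. For the last claims, the dyadic intervals form $\ell$ partitions of the index set. ∎

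### 5.2 Giving the Algorithm More Information

For a tensor $M$ with slices $M_i\in\mathbb R^{m\times m}$, put $\tilde M_i=\begin{pmatrix}0&M_i\\M_i^{\mathsf T}&0\end{pmatrix}$. Then
$$\langle M,S\rangle=\frac\lambda{2\sqrt m}\,X^{\mathsf T}\Big(\sum_iv_i\tilde M_i\Big)X.\tag{6}$$

When the algorithm announces a measurement, form $V=\sum_A\sum_i\tilde A_i^2$ over all measurements announced so far. While some unit $q$, orthogonal to the previously opened directions, has $q^{\mathsf T}Vq>m^{1-c/2}$, we *open* it. This means that we reveal all the vectors $\tilde T_iq$ exactly. Since $V$ is block diagonal, we can always choose $q$ inside one of the two halves of $\mathbb R^{2m}$. When no such $q$ remains, we answer the measurement. Since $\operatorname{tr}V\le2m^{2-c}$, at most $n=\lfloor2m^{1-c/2}\rfloor$ directions $q_1,q_2,\dots$ are opened.

A *stage* is one opening or one answer. Every revealed number is a linear functional of $T$ and the measurement noise. Apply Gram–Schmidt to these functionals, omitting redundant ones, and let $M_t$ be the tensor component of the $t$-th. The transcript is equivalent to the sequence
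$$z_t=\langle M_t,S\rangle+\xi_t,$$
where $\xi_t$ is standard Gaussian and independent of $S$ and the past. In the case $T=G$, read $S=0$. Each $M_t$ is known before its stage begins.

At the end of a stage, let $P=\sum_tM_tM_t^*$, an operator on tensors. Let $P_0$ be the projection onto the span of the exactly revealed functionals. The following properties hold.

**(P1)** $0\preceq P\preceq I$. This is Bessel's inequality.

**(P2)** $P=P_0+P_1$ with $0\preceq P_1\preceq BB^*$, where the columns of $B$ are the tensors $(I-P_0)A$ for the answered measurements. Indeed, $P_1=B(I+B^*B)^{-1}B^*$. In particular, $\operatorname{tr}P\le snm+m^{2-c}\le m^{2-c/3}$.

**(P3)** $\tilde M_{t,i}q=0$ if $q$ was opened in a stage before that of $t$. This follows from orthogonalization.

**(P4)** If $y$ is orthogonal to all opened directions, then $\sum_{t,i}|\tilde M_{t,i}y|^2\le m^{1-c/3}|y|^2$.

To check (P4), it suffices to take a unit $y$ in one half, say the first. The sum is the trace of $P$ on $\mathbb R^s\otimes y\otimes\mathbb R^m$, a subspace invariant under $P_0$. There $P_0$ contributes at most $sn$. By (P2) and the opening rule, $P_1$ contributes at most $m^{1-c/2}$.

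Let $\Pi_t$ project onto the directions opened up to and including the stage of $t$, and let $\Pi$ denote its current value. Define
$$J_i=\frac1{\sqrt m}\sum_tz_t\tilde M_{t,i}\Pi_t,\qquad E_i=\frac1{\sqrt m}\sum_tz_t\Pi_t^\perp\tilde M_{t,i}\Pi_t^\perp.$$
By (P3), and because each $q$ lies in one half, $\Pi_t\tilde M_{t,i}\Pi_t=0$. Hence
$$\frac1{\sqrt m}\sum_tz_t\tilde M_{t,i}=J_i+J_i^{\mathsf T}+E_i.\tag{7}$$
Moreover, $J_i=\sum_lg_{il}q_l^{\mathsf T}$, where $g_{il}=m^{-1/2}\sum z_t\tilde M_{t,i}q_l$ is summed over the stage that opens $q_l$. The vector $g_{il}$ lies in the half opposite to $q_l$, and it is orthogonal to $q_1,\dots,q_l$.

Call a stage *tame* if, at its end,
$$\|[J_1\ \cdots\ J_s]\|\le1+m^{-c/20},\qquad\sum_i\|E_i\|\le m^{-c/20}.$$

**Lemma 5.4** *For $T=G$, and for $T=G+S$ with any fixed $v$, the following holds except with negligible probability. Every stage that ends with $\langle S,PS\rangle\le m^{1-c/4}$ is tame.*

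*Proof:* Split each $z_t$ into its noise and signal parts. The norm of $[J_1\cdots J_s]$ equals that of the matrix with columns $g_{il}$. This matrix has two diagonal blocks, each of size at most $m\times sn$.

By (P1), the noise part of $\sqrt m\,(g_{il})_i\in\mathbb R^{sm}$ is conditionally Gaussian with covariance at most $I$. Add fresh Gaussian noise, unseen by the algorithm, to make this covariance exactly $I$. Fill unused columns with fresh Gaussians as well. This exhibits $\sqrt m$ times each noise block as a conditional expectation of a standard Gaussian $m\times sn$ matrix. By Jensen's inequality for exponential moments and Fact A.4, the noise part has norm at most $1+2\sqrt{sn/m}$, except with negligible probability. This covers all stages, since columns are only appended. By (P1), the signal part has squared Euclidean norm at most $\langle S,PS\rangle/m\le m^{-c/4}$.

For $E_i$, fix a unit $y$. The vectors $\Pi_t^\perp y$ are final-segment sums of the components of $y$ along $q_1,q_2,\dots$ and their orthogonal complement. Lemma 5.3 and (P4) give
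$$\sum_t|\tilde M_{t,i}\Pi_t^\perp y|^2=O(m^{1-c/3}\ln^2m).$$
By Fact A.5, the noise part of $E_i$ has norm $O(m^{-c/6}\ln^2m)$ at all times, except with negligible probability.

The matrices $\Pi_t^\perp yy^{\mathsf T}\Pi_t^\perp$ are nested projections of $yy^{\mathsf T}$, so they too have orthogonal increments. Lemma 5.3 and (P1) give
$$\sum_t(y^{\mathsf T}\Pi_t^\perp\tilde M_{t,i}\Pi_t^\perp y)^2=O(\ln^2m).$$
By Cauchy–Schwarz, the signal part of $E_i$ has norm $O(m^{-c/8}\ln m)$. Summing over the $s$ slices completes the proof. ∎

Put $J=\sum_iv_iJ_i$ and $E=\sum_iv_iE_i$. The next lemma says that the algorithm cannot have run a long power iteration on the right combination of slices.

**Lemma 5.5** *There is a constant $K_0$ such that, for $T=G$ and independent $v$, with probability $1-o(1)$ we have $\|(I-\lambda J)^{-1}\|\le K_0$ at the end of every stage. In every execution, a tame stage increases this norm by a factor of at most $1+2\lambda$.*

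*Proof:* Let $r=\lceil400/c\rceil$, and condition on a transcript whose last stage is tame. Then $\sum_iJ_iJ_i^{\mathsf T}\preceq4I$. It follows that $\sum|\Pi J_{i_1}\cdots J_{i_r}|^2\le4^rn$, where the sum is over all words of length $r$.

The second-moment matrix of $v^{\otimes r}$ has Euclidean norm $(\mathbf E(v\cdot v')^{2r})^{1/2}\le(2r/s)^{r/2}$, where $v'$ is an independent copy of $v$. Thus
$$\mathbf E_v|\Pi J^r|^2\le(2r/s)^{r/2}\,4^rn=o(1).$$
At an earlier stage with projection $\Pi'$, the matrix is $J\Pi'$. Orthogonality of $g_{il}$ to $q_1,\dots,q_l$ gives $\Pi'J\Pi'=\Pi'J$. Hence $\|(J\Pi')^{r+1}\|\le2\|\Pi J^r\|=o(1)$ for all stages at once, with probability $1-o(1)$. The Neumann series gives the first claim with $K_0=(2\lambda)^{r+1}$.

An answer leaves $J$ unchanged. An opening adds $gq^{\mathsf T}$, where $Jg=0$, $q\cdot g=0$ and, if the stage is tame, $|g|\le2$. This multiplies the inverse by $I+\lambda gq^{\mathsf T}$. ∎

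### 5.3 The Posterior Distribution

Fix $v$ and consider $T=G+S$. Let $K_1=(1+2\lambda)K_0$, and let $\delta_0>0$ be sufficiently small in terms of $K_1$. At the end of a stage, define
$$\mathcal G=\Big\{X:\ \big||X_j|^2/m-1\big|\le\delta_0\ \text{ for }j=1,2,\quad\langle S,PS\rangle\le m^{1-c/4}\Big\}.$$
Let $P^+$ be the value of $P$ after the next stage. It is already known.

**Lemma 5.6** *Suppose that a stage is tame and ends with $\|(I-\lambda J)^{-1}\|\le K_1$. Under the posterior of $X$ conditioned on $\mathcal G$,*

*(a) $|\mathbf E S|^2=O(m^{-c/20})$;*

*(b) the event $\langle S,P^+S\rangle>m^{1-c/4}$ has negligible probability.*

*Proof:* We construct a strongly log-concave measure that is proportional to the posterior on $\mathcal G$. Put $\alpha_j=|\Pi X_j|^2/m$ and $\beta_j=|X_j|^2/m$. Then
$$\langle S,P_0S\rangle=\lambda^2m(\alpha_1\beta_2+\alpha_2\beta_1-\alpha_1\alpha_2).\tag{8}$$
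The log-likelihood is $\sum_tz_t\langle M_t,S\rangle-\frac12\langle S,PS\rangle$. By (6)–(8), the negative log-density of the posterior is, up to a constant,
$$\tfrac12X^{\mathsf T}HX+\tfrac{\lambda^2m}2\big(\alpha_1(\beta_2-1)+\alpha_2(\beta_1-1)-\alpha_1\alpha_2\big)+\tfrac12\langle S,P_1S\rangle,\tag{9}$$
where
$$H=I+\lambda^2\Pi-\lambda(J+J^{\mathsf T}+E)=(I-\lambda J)^{\mathsf T}(I-\lambda J)+\lambda^2(\Pi-J^{\mathsf T}J)-\lambda E.$$
Tameness gives $J^{\mathsf T}J\preceq(1+o(1))\Pi$ and $\|E\|=o(1)$. Hence $H\succeq(K_1^{-2}-o(1))I$.

Choose a convex $C^2$ function $\chi\ge-2\delta_0$, with $0\le\chi'\le1$ and $\chi(\beta)=\beta-1$ for $\beta\ge1-\delta_0$. Replace the last two terms of (9) by
$$W_1=\tfrac{\lambda^2m}2\big(\alpha_1\chi(\beta_2)+\alpha_2\chi(\beta_1)-\alpha_1\alpha_2\big),\qquad W_2=\sup_{|B|\le\delta_0\sqrt m}\Big(\langle B,P_1^{1/2}S\rangle-\tfrac12|B|^2\Big).$$
Let $\pi$ be the resulting probability measure on the convex set $\mathcal D=\{\alpha_j\le\delta_0^2,\ \beta_j\le2\text{ for }j=1,2\}$. By (8), $\mathcal G\subseteq\mathcal D$. Neither replacement changes anything on $\mathcal G$.

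On $\mathcal D$ we have $|\nabla\alpha_j|\le2\delta_0/\sqrt m$, $|\nabla\beta_j|\le3/\sqrt m$ and $0\preceq\nabla^2\alpha_j\preceq2I/m$. Also $\chi(\beta_j)$ is convex in $X$. The product rule gives $\nabla^2W_1\succeq-O(\lambda^2\delta_0)I$. By (6), $W_2$ is a supremum of quadratics whose Hessians have norm at most $\lambda\delta_0$. For small $\delta_0$, the measure $\pi$ therefore satisfies Fact A.6 with $K=2K_1^2$. It is symmetric under $X\mapsto-X$, so it has mean zero.

Let $\pi_0$ be the standard Gaussian prior. Under both $\pi$ and $\pi_0$, the Poincaré inequality and (6) give
$$\mathbf E\,XX^{\mathsf T}\preceq KI,\qquad\operatorname{Var}\langle B,S\rangle=O(|B|^2/m),\qquad|\mathbf ES|^2=\tfrac{\lambda^2}m|\mathbf E X_1X_2^{\mathsf T}|^2=O(1).\tag{10}$$
By (P1) and (P2), both measures therefore satisfy
$$\mathbf E\,\alpha_j=O(n/m),\qquad\mathbf E\langle S,PS\rangle\le\mathbf E\langle S,P^+S\rangle=O(m^{1-c/3}).\tag{11}$$

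On $\mathcal D$, the density of $\pi$ relative to $\pi_0$ is proportional to $e^{-h}$, where $h=\frac12X^{\mathsf T}(H-I)X+W_1+W_2$. The trace norm of $H-I$ is $O(m^{1-c/20})$, because $J$ and $\Pi$ have rank at most $n$. Together with (10) and (11), this gives $\mathbf E[|h|\mathbf 1_{\mathcal D}]=O(m^{1-c/20})$ under both measures. Since $\pi_0(\mathcal D)\ge1/2$, Jensen's inequality yields
$$\mathrm{KL}(\pi\,\|\,\pi_0)=-\mathbf E_\pi h-\ln\int_{\mathcal D}e^{-h}\,d\pi_0=O(m^{1-c/20}).\tag{12}$$
The length conditions in $\mathcal G$ fail with $\pi_0$-probability $e^{-\Omega(m)}$. By (12), they fail with $\pi$-probability $o(1)$. Markov's inequality and (11) handle the remaining condition, so $\pi(\mathcal G)\ge1/2$. The conditioned posterior thus equals $\pi(\cdot\mid\mathcal G)$ and is at most $2\pi$.

For (a), let $\sigma_l\le K$ be the eigenvalues of $\mathbf E_\pi XX^{\mathsf T}$. A Gaussian maximizes entropy for a given covariance, so
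$$\mathrm{KL}(\pi\,\|\,\pi_0)\ge\frac12\sum_l(\sigma_l-1-\ln\sigma_l)\ge\frac1{4K}\,|\mathbf E_\pi XX^{\mathsf T}-I|^2.$$
By (12), $|\mathbf E_\pi S|^2=O(m^{-c/20})$. By the variance bound in (10), conditioning on $\mathcal G$ moves this mean by $O(m^{-1/2})$.

For (b), the function $\langle S,P^+S\rangle^{1/2}$ is $O(1)$-Lipschitz on $\mathcal D$. By (11), its $\pi$-mean is $O(m^{1/2-c/6})$. Fact A.6 shows that it exceeds $m^{1/2-c/8}$ with negligible probability. ∎

### 5.4 Proof of Theorem 5.2

Fix $v$. Stop at the end of the first stage at which $\|(I-\lambda J)^{-1}\|>K_0$, or at the end of the execution. Call this time $\tau$. By Lemma 5.5, every tame stage up to and including $\tau$ satisfies the hypothesis of Lemma 5.6.

Let $T=G+S$. Initially $X\in\mathcal G$, except with negligible probability. While $X$ remains in $\mathcal G$, Lemma 5.4 keeps the stages tame. By Lemma 5.6(b), the probability that $X$ is in $\mathcal G$ at a given tame stage before $\tau$, and leaves it at the next stage, is negligible. There are polynomially many stages. So, except with negligible probability, the stage ending at $\tau$ is tame and $X\in\mathcal G$ at that time.

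Let $\mu_t$ be the posterior mean of $S$ after observing $z_t$, frozen at $\tau$. This is a martingale with $\mu_0=0$. Lemma 5.6(a) gives
$$\mathbf E|\mu_\tau|^2=O(m^{-c/20}),$$
where the exceptional event contributes negligibly because $\mathbf E|S|^4=O(m^2)$.

Given the past, the density of $z_t$ relative to a standard Gaussian has logarithmic derivative $\langle M_t,\mu_t\rangle$. Apply the chain rule and the Gaussian logarithmic Sobolev inequality. The relative entropy of the stopped transcript for $T=G+S$, with respect to that for $T=G$, is at most
$$\frac12\,\mathbf E\sum_{t\le\tau}\langle M_t,\mu_t\rangle^2=O(\ln^2m)\,\mathbf E|\mu_\tau|^2=o(1).$$
The middle step is Lemma 5.3, applied to the martingale differences and using (P1).

By Pinsker's inequality, the stopped transcripts are at distance $o(1)$, uniformly in $v$. The distance between the complete transcripts is larger by at most the probability of stopping early when $T=G$. By Lemma 5.5, this probability averages to $o(1)$ over $v$. ∎

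## 6 Conclusions, Discussion and Open Questions

For homogeneous separators on the sphere, the evidence that a classifier is nearly optimal costs about $\min\{d\kappa^2,\kappa^4\}$ labels. The cost is bounded independently of the dimension, but in high dimension it is the square of the familiar $\eta^2/\epsilon^2$. For estimating an unrestricted noise rate, a single batch of labels from a random subspace is essentially as good as any adaptive strategy. Theorem 5.1 also shows that the exponent $1/2$ in Theorem 3.1 cannot be increased.

**Open Questions** Our upper bounds lose polylogarithmic factors, while the lower bound loses $\kappa^{o(1)}$. It would be interesting to close this gap, and to find the trade-off between labels and unlabeled examples.

The restriction theorem relies on rotational symmetry. We do not know whether the bound $\kappa^4$ holds for all log-concave distributions. More generally, we do not know which quantity governs the cost of certification for an arbitrary class and distribution.

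## A Standard Results

Below, $C$ is an absolute constant.

**Fact A.1** (VC bound [16]) *For any distribution on $\mathbb R^k\times\{-1,1\}$, a sample of size $Ck/\gamma^2$ estimates the correlations of all homogeneous separators to within $\gamma/2$, with probability at least $0.9$.*

**Fact A.2** (Rudelson's inequality [20], after symmetrization) *Let $Y_1,\dots,Y_p$ be i.i.d. in a Hilbert space, with $|Y_i|\le B$. For $r\ge2+\ln p$,*
$$\Big(\mathbf E\Big\|\sum_iY_iY_i^*\Big\|^r\Big)^{1/r}\le2p\,\|\mathbf E\,Y_1Y_1^*\|+CrB^2.$$

**Fact A.3** (Matrix deviation [17]) *Let $\mathcal E\subset\mathbb R^d$ contain $0$ and have radius and Gaussian width at most $1$. Let $\Gamma$ be a standard Gaussian $d\times k$ matrix. With probability at least $1-2e^{-t^2}$,*
$$\sup_{a\in\mathcal E}\big||\Gamma^{\mathsf T}a|-\sqrt k\,|a|\big|\le C(1+t).$$

**Fact A.4** (Gaussian estimates [16])

- *A $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbf Ee^{t(F-\mathbf EF)}\le e^{t^2/2}$.*
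- *For $r\ge2$, the $r$-th moment norm of a real Gaussian polynomial of degree $j$ is at most $(r-1)^{j/2}$ times its $L^2$ norm.*
- *If $W$ is fixed and $\Gamma$ is standard Gaussian with $k$ columns, then $\mathbf E\|W\Gamma\|\le|W|+\sqrt k\,\|W\|$.*
- *By Gaussian comparison, a standard Gaussian $s\times m\times m$ tensor has $\mathbf E\|G\|_{\rm inj}\le\sqrt s+2\sqrt m$.*

**Fact A.5** (Gaussian case of the master tail bound in [23]) *Let $\xi_t$ be standard Gaussian given the past, and let $B_t$ be symmetric $n\times n$ matrices determined by the past, with $\|\sum_tB_t^2\|\le\sigma^2$ always. Then*
$$\Pr\Big[\sup_r\Big\|\sum_{t\le r}\xi_tB_t\Big\|\ge x\Big]\le2n\,e^{-x^2/(2\sigma^2)}.$$

**Fact A.6** (Strong log-concavity [7]) *Let a probability measure have density $e^{-U}$ on a convex set, with $U(x)-|x|^2/(2K)$ convex. Then $\operatorname{Var}F\le K\,\mathbf E|\nabla F|^2$, and every $1$-Lipschitz $F$ satisfies $\Pr[F\ge\mathbf EF+t]\le e^{-t^2/(2K)}$. If a probability measure $\nu$ has density $\rho$ relative to the standard Gaussian, then its relative entropy is at most $\frac12\mathbf E_\nu|\nabla\ln\rho|^2$.*
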